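# Nearly Matching the Exact Lanczos Method in Finite Precision Without Storing Its Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is presented for computing consecutive eigenpairs of $Ax=\lambda Bx$, either at an end of the spectrum or around a given interior point. The matrices are symmetric of order $n$, and $B$ is positive definite. Suppose that, after scaling, the condition number of $B$ and the reciprocals of the tolerance and of the smallest eigenvalue gap are polynomial in $n$. Suppose also that $k$ Lanczos steps in exact arithmetic, from a start with no small eigencomponent, find the wanted eigenvectors accurately. Then, with high probability, the algorithm finds them with $kn^{o(1)}$ matrix products and solves with $B$, and no eigenvalue is repeated or skipped. It uses words of $n^{o(1)}$ bits and $(n+k^2)n^{o(1)}$ bits of working storage, whereas the Lanczos basis occupies $nk$ words. Nothing else is assumed about the distribution of the eigenvalues. A corresponding result is proved for symmetric linear systems. The bounds are asymptotic.

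## 1. Introduction

We are concerned with computing several eigenpairs of

$$Ax=\lambda Bx, \tag{1.1}$$

where $A$ and $B$ are real symmetric matrices of order $n$ and $B$ is positive definite. The case of interest is that in which a long sequence of $n$-vectors does not fit in memory.

In exact arithmetic the Lanczos method exploits every feature of the spectrum while keeping only a few vectors. In finite precision it loses orthogonality, repeats eigenvalues and is delayed [Paig80]. Reorthogonalization, full or selective [PaSc79], is the usual remedy, but it keeps the basis. Sameh and Wisniewski [SaWi82, §4] argued for their trace minimization algorithm on these grounds. They compared it with the Lanczos method without reorthogonalization, and they excluded the reorthogonalized methods because those need secondary storage. This leaves a basic question. How much of the convergence of the exact Lanczos method must be given up by an algorithm that stays in fast memory?

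Greenbaum [Gree89] showed that the rounded recurrence behaves like the exact one on a matrix whose eigenvalues are spread over tiny intervals around the true ones. Musco, Musco and Sidford [MuMS18, Thm. 3] showed how much the resulting bound can lose. They give spectra of condition number at most $\kappa$, with only $O(\log\kappa\,\log(1/\delta))$ points, for which a polynomial approximating $1/\lambda$ on intervals of radius $\delta$ must have degree $\Omega(\kappa^{1/5})$. Words of about $k$ bits avoid this obstruction, but a single vector is then about as large as a basis of $k$ ordinary ones. The question must therefore be asked in bits.

Restarting [Sore92] and compression [CaKS26] limit the number of stored vectors. We know of no finite precision result for them that reaches the exact step count on an arbitrary spectrum. Kelner et al. [Keln22] give stable methods with little storage for spectra contained in a few intervals. Another line of work treats linear systems that are well conditioned apart from large outlying singular values. Dereziński and Sidford [DeSi25] use a chain of regularized problems for this purpose, and Liu, Nguyen, Peng and Yang [LNPY26] study the bit complexity; see [Amse26, §§2.4, 2.6]. Each of these results assumes a particular shape of spectrum.

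We show that only a subpolynomial factor need be given up, whatever the shape of the spectrum, provided the conditioning and the reciprocal gaps are polynomially bounded. Up to such a factor, the count $k$ of the exact method is attained in $n+k^2$ bits. Theorem 2.2 is the precise statement.

The Lanczos polynomial is never evaluated. We use it only to prove that certain nested polynomials of much lower degree exist. Each of them fails on some eigenvalues, and these are removed by projecting against a subspace that is regenerated whenever it is needed. The main point is that, at every level of the nesting, the number of failures times the cost of one application is about $k$.

Several ingredients are known. Implicit block Krylov spaces with a sparse random block and long words appear in Peng and Vempala [PeVe21], and our chain of shifts is in the spirit of [DeSi25]. Thinning a distribution of zeros is a standard device of potential theory [SaTo97]. The last stage uses a rational filter [Poli09] and spectrum folding [WaZu94].

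Unmarked norms are two-norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|y\|_B^2=y^*By$. Throughout, $N=2^L\ge n$ exceeds a sufficiently large absolute constant. The constants $c,c_0,c_1$ and those implied by $O(\cdot)$ are absolute.

We need two facts about random matrices.

**THEOREM 1.1** [Cohe16]. *For every $r\ge1$ there is a random sparse sign matrix $\Omega$ of size $n\times O(rL)$, with rows scaled to unit length and $O(L)$ nonzeros in each, that has the following property. For any fixed space of row vectors of dimension at most $r$, with probability at least $1-N^{-5}$, every $y$ in the space satisfies*

$$\tfrac12\|y\|\le\|y\Omega\|\le\tfrac32\|y\|.$$

We call $\Omega$ an *$r$-sketch*. Complex spaces are covered by applying the real result in dimension $2r$. Apply the theorem to each row of the matrices in a fixed space of $n\times n$ matrices of dimension at most $r$. With probability at least $1-N^{-4}$, every $E$ in that space then satisfies

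$$\tfrac12\|E\|_F\le\|E\Omega\|_F\le\tfrac32\|E\|_F. \tag{1.2}$$

The second fact is a form of the range-finding bound of [HaMT11].

**THEOREM 1.2.** *Let $S$ be within $\eta$ of a matrix of rank at most $r$, let $K$ be nonsingular, and let $\Omega$ be an independent $r$-sketch. With probability at least $1-N^{-5}$ there is a matrix $Y$ with*

$$\|Y\|\le2\|K^{-1}\|,\qquad \|S-SK\Omega Y\|\le\eta\,(1+2\sqrt n\,\|K\|\|K^{-1}\|).$$

*Proof.* We may assume $r\le n$. Let $U$ hold the $r$ leading right singular vectors of $S$. By Theorem 1.1, $U^*K\Omega$ has a right inverse $H$ with $\|H\|\le2\|K^{-1}\|$. For $Y=HU^*$ we have $U^*(I-K\Omega Y)=0$. Hence $S(I-K\Omega Y)=S(I-UU^*)(I-K\Omega Y)$, and $\|\Omega\|\le\sqrt n$ gives the bound. □

## 2. Computing eigenvalues without a stored basis

Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of (1.1), with $B$-orthonormal eigenvectors $Z=[x_1,\dots,x_n]$. Put $C=B^{-1}A$. We assume that

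$$\|A\|\le1,\qquad I\preceq B\preceq NI,\qquad \lambda_{i+1}-\lambda_i\ge1/N\quad(1\le i<n). \tag{2.1}$$

Every problem with simple eigenvalues satisfies (2.1), after scaling, for some $N$. Multiple eigenvalues are treated in §3. By (2.1), $\|C\|\le1$ and $\|Z\|\|Z^{-1}\|\le\sqrt N$.

**DEFINITION.** The eigenvalue $\lambda_j$ is *$k$-resolved* if some polynomial of degree at most $k$ equals 1 at $\lambda_j$ and has modulus at most $1/2$ at every other eigenvalue.

The polynomial is unrestricted between the eigenvalues. The definition covers what the exact Lanczos method can find.

**LEMMA 2.1.** *Let $y_0=\sum\gamma_ix_i$, with $\|y_0\|_B=1$ and all $|\gamma_i|\ge1/N$. If $\operatorname{span}(y_0,Cy_0,\dots,C^ky_0)$ contains a vector $y$ with $\|y-x_j\|_B\le1/(4N)$, then $\lambda_j$ is $k$-resolved.*

*Proof.* Write $y=\pi(C)y_0$. Then $|\pi(\lambda_j)|\ge3/4$, and $|\pi(\lambda_i)|\le1/4$ for $i\ne j$. □

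A normalized Gaussian vector satisfies the hypothesis on $y_0$ except with probability $O(n^{3/2}\|B\|^{1/2}/N)$.

We use floating point arithmetic with $w$-bit words, ignoring overflow and underflow as usual. A *pencil operation* returns $Ay$, $By$ or $B^{-1}y$ with an arbitrary error of norm at most $N^32^{-w}\|y\|$. Working storage excludes the routines for these operations and the output, which is written one vector at a time and never read.

An integer $d$ with $1\le d\le\sqrt L$ sets the depth of the algorithm. The symbol $\Gamma$ stands for any quantity satisfying

$$\Gamma\le k^{c/d}L^{cd}. \tag{2.2}$$

For fixed large $d$ this is a small power of $k$ times a power of $\log N$. Taking $d$ near $(\log k/\log L)^{1/2}$ gives $\Gamma=L^{O(1)}\exp O(\sqrt{\log k\,\log L})$, which is $n^{o(1)}$ when $N$ is polynomial in $n$.

Our main result is the following.

**THEOREM 2.2.** *Assume* (2.1)*. There is a randomized algorithm which, given $N$, $d$, an integer $1\le k<n$ and a machine number $\sigma\in[-1,1]$, uses*

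- *$\Gamma k$ pencil operations,*
- *$\Gamma(kn+k^3)$ further arithmetic operations on words of $\Gamma$ bits, and*
- *$\Gamma(n+k^2)$ bits of working storage.*

*With probability at least $1-N^{-2}$ its output has the following properties.*

(i) *It is a possibly empty list of approximations to a set of consecutive eigenpairs, with one entry for each. The errors in the eigenvalues, and in the eigenvectors in the $B$-norm up to sign, are at most $N^{-3}$. If $\sigma=-1$ and the list is not empty, it contains $\lambda_1$.*

(ii) *Suppose that $\lambda_{j_1},\dots,\lambda_{j_2}$ are all $k$-resolved, and that either $\lambda_{j_1}\le\sigma\le\lambda_{j_2}$, or $j_1=1$ and $\sigma=-1$. Then the list contains all of them.*

The bounds cover the whole list, with no factor for its length. To obtain the $p$ smallest eigenpairs one need not know $k$. By (i), it suffices to take $\sigma=-1$ and double $k$ until the list has at least $p$ entries.

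In the rest of this section the arithmetic is exact; rounding is treated in §3. Every sketch is drawn afresh. There will be $L^{O(d)}\le N$ appeals to Theorem 1.2 and (1.2), so all of them hold with probability at least $1-N^{-2}$. We assume that they do.

### 2.1. The basic step

A *height* is one of the numbers $4,2,1,\frac12,\dots,N^{-2}$. Let $z=\xi+it$, where $|\xi|\le1$ and $t$ is a height. An *approximate resolvent* at $z$ is a matrix $R$, given by procedures for applying $R$ and $R^*$, such that

$$\|I-(C-z)R\|\le\nu:=N^{-50}. \tag{2.3}$$

At height 4, the first $25L$ terms of the Neumann series provide one.

Suppose that we have $R$ at $z$ and want $R'$ at $z'=\xi+it'$, where $t'<t$ is another height. Put

$$K=(C-z')R,\qquad \mu(\lambda)=\frac{\lambda-z'}{\lambda-z}.$$

For real $\lambda$ we have $1/(4N^2)\le t'/t\le|\mu(\lambda)|\le1$. Thus (2.3) gives

$$Z^{-1}KZ=\operatorname{diag}(\mu(\lambda_i))+F,\qquad \|F\|\le\sqrt N\nu,\qquad \|K\|\le N,\qquad\|K^{-1}\|\le N^3. \tag{2.4}$$

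The step has two parameters, a degree $b$ and a rank $r$. Set $\eta=N^{-57}$ and $\rho=\eta N^{-3b}$. Draw an $r$-sketch $\Omega$ and define

$$V_0=[\Omega,K\Omega,\dots,K^b\Omega],\quad V=KV_0,\quad X=(V^*V+\rho^2I)^{-1},\quad P=I-VXV^*.$$

Next draw a $(b+1)$-sketch $G$. Among the polynomials $q$ of degree at most $b$ with $q(0)=1$, choose the one that minimizes the regularized trace

$$\Phi(q)=\operatorname{tr}\bigl(G^Tq(K)^*P^2q(K)G\bigr)+\rho^2\|q\|^2. \tag{2.5}$$

Here $\|q\|$ is the norm of the coefficient vector. With $\hat q(\mu)=(1-q(\mu))/\mu$, put

$$R'=R\,\bigl[\hat q(K)+V_0XV^*q(K)\bigr]. \tag{2.6}$$

Then

$$I-(C-z')R'=Pq(K). \tag{2.7}$$

Finally, draw a 1-sketch $G'$ and *accept* $R'$ if $\|Pq(K)G'\|_F\le\nu/4$. By (1.2), an accepted $R'$ satisfies (2.3) at $z'$, whatever $b$ and $r$ were.

Only $\Omega$, $X$ and $q$ are kept. The matrix $V$ is never stored: $V_0$ is applied by Horner's rule, and $V^*y$ consists of the blocks $\Omega^T(K^*)^iy$. One use of $R'$ or its adjoint therefore takes $O(b)$ uses of $R$, $C$ and their adjoints.

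The matrix $V^*V$ is formed one column at a time. The quadratic form (2.5) is accumulated over the columns of $G$, using $O(b)$ work vectors. The construction takes $O(b^2(r+b)L)$ uses of $R$, $C$ and their adjoints.

**LEMMA 2.3.** *Suppose that there is a polynomial $s$ of degree at most $b$, with $s(0)=1$ and $\|s\|\le N^{3b}$, such that $s(K)$ is within $\eta$ of a matrix of rank at most $r$. Then $\|Pq(K)\|_F\le\nu/8$, and $R'$ is accepted.*

*Proof.* Theorem 1.2 gives $Y$ with $\|Y\|\le2N^3$ and $\|s(K)-s(K)K\Omega Y\|\le\eta N^5$. The matrix $s(K)K\Omega$ is $V$ times a matrix of norm $\|s\|$. Since $\|P\|\le1$ and $\|PV\|\le\rho/2$,

$$\|Ps(K)\|\le\eta N^5+\rho N^{3b+3}\le2\eta N^5.$$

Apply (1.2) to $G$ and the space spanned by $P,PK,\dots,PK^b$. We obtain $\Phi(q)\le\Phi(s)\le\eta^2N^{12}$, and then $\|Pq(K)\|_F\le2\eta N^6\le\nu/8$. By (1.2) for $G'$, the test is passed. □

The algorithm does not need to know $s$. It remains to prove that $s$ exists for small enough $b$ and $r$.

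### 2.2. A potential for the spectrum

**DEFINITION.** A *potential* is a function $u=\ln|\psi|$, where $\psi$ is a nonconstant polynomial with all its zeros in the open lower half-plane, such that

$$|\psi|\ge1\text{ on }\mathbb R,\qquad |\psi(\lambda_i)|\le2\text{ for all }i,\qquad u(\xi+4i)<u_{\max}:=c_0kL^2\text{ for }|\xi|\le1.$$

By the maximum principle, $u$ is positive and harmonic in the upper half-plane. The Schwarz lemma applied to $\log\psi$ gives $|\psi'/\psi|\le u/t$ at $z=\xi+it$. With sums taken over the zeros $\zeta$ of $\psi$, this yields

$$\Bigl|\sum_\zeta\frac{t}{z-\zeta}\Bigr|\le u(z),\qquad \sum_\zeta\frac{t^2}{|z-\zeta|^2}\le u(z). \tag{2.8}$$

The second inequality follows from the first by taking imaginary parts. In particular, at most $25u(z)$ zeros lie within $5t$ of $z$.

Each distance $|z-\zeta|$ increases with $t$, so $u$ does also. Integrating $|\nabla u|\le u/t$ gives

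$$u(\xi+2it)\le2u(\xi+it),\qquad u(\xi+it)\ge e^{-|\xi-\xi'|/t}\,u(\xi'+it). \tag{2.9}$$

**LEMMA 2.4.** *Let $J$ be a nonempty set of indices of $k$-resolved eigenvalues. There is a potential such that, for each $j\in J$, we have $u(\lambda_j+iN^{-4})\ge\ln N$ and $\psi$ has a zero within $N^{-2}$ of $\lambda_j$.*

*Proof.* Write the polynomial that resolves $\lambda_j$ as $\pi_j(\lambda)=\prod_l(1-a_l(\lambda-\lambda_j))$. Replacing each $a_l$ by its real part does not increase $|\pi_j|$ on $\mathbb R$. We may therefore take the $a_l$ real, and then $|\pi_j(\lambda_j+it)|\ge1$ for real $t$.

Put $g_j(\lambda)=N^5(\lambda-\lambda_j)\pi_j(\lambda)^{7L}$. Factor

$$1+\sum_{j\in J}g_j^2=|\psi|^2\quad\text{on }\mathbb R,$$

with the zeros of $\psi$ in the lower half-plane. Then $\deg\psi\le7kL+1\le N^2$. For all $i$ and $j$ we have $|g_j(\lambda_i)|\le2N^{-2}$, so $|\psi(\lambda_i)|\le2$.

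Lagrange interpolation at any $k+1$ eigenvalues gives $|\pi_j(\lambda)|\le(k+1)N^k(1+|\lambda|)^k$. Hence $|\psi(\lambda)|\le N^{O(kL)}|\lambda+i|^{7kL+1}$ on $\mathbb R$. The maximum principle extends this to the upper half-plane, so $u$ is a potential if $c_0$ is large enough.

The same principle gives $|g_j|\le|\psi|$ in the upper half-plane. Thus $u(\lambda_j+iN^{-4})\ge\ln N$. If no zero lay within $N^{-2}$ of $\lambda_j$, we would have

$$u(\lambda_j+iN^{-4})\le u(\lambda_j)+N^{-2}\deg\psi\le\ln2+1,$$

which is a contradiction. □

### 2.3. Choice of the degree and the rank

The next theorem is the center of the argument. The degree needed to pass from $z$ to $z'$ is governed by the ratio of the potentials at these points.

**THEOREM 2.5.** *In the setting of §2.1, let $u$ be a potential with $u(z')\ge4$. The hypothesis of Lemma 2.3 holds whenever*

$$b\ge c_1L^2\,\frac{u(z)}{u(z')},\qquad r\ge75\,b\,u(z).$$

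*Proof.* Write $u=u(z)$ and $u'=u(z')$, so that $4\le u'\le u$. For real $\lambda$ write $\mu=\mu(\lambda)$. Direct calculation gives

$$|\mu|^2+|1-\mu|^2\le1,\qquad \frac{\lambda-\zeta}{z'-\zeta}=1-\frac{e_\zeta\,\mu}{1-\mu},\quad\text{where } e_\zeta=\frac{z-z'}{z'-\zeta}. \tag{2.10}$$

Factor $\psi=\psi_1\psi_2$, where $\psi_1$ has the zeros within $5t$ of $z$ and $\psi_2$ has the others.

*Step 1: replacing the distant zeros.* For a zero of $\psi_2$ we have $|z'-\zeta|\ge\frac45|z-\zeta|$ and $|e_\zeta|\le\frac14$. Summing over these zeros, (2.8) gives $\sum|e_\zeta|^2\le2u$.

Let $\alpha=\sum e_\zeta$, again over the zeros of $\psi_2$. For these zeros, $(z'-\zeta)^{-1}$ differs from $(z-\zeta)^{-1}$ by at most $\frac54t|z-\zeta|^{-2}$. For the zeros of $\psi_1$, $|z-\zeta|^{-1}\le5t|z-\zeta|^{-2}$. The two parts of (2.8) therefore give $|\alpha|\le6u$.

We have $\ln|1-y|\ge-\operatorname{Re}y-|y|^2$ for $|y|\le\frac12$. So for $|\mu|\le\frac12$,

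$$\ln\Bigl|\frac{\psi_2(\lambda)}{\psi_2(z')}\Bigr|\ge-\operatorname{Re}\frac{\alpha\mu}{1-\mu}-8u|\mu|^2\ge-\operatorname{Re}(\alpha\mu)-20u|\mu|^2. \tag{2.11}$$

Let $M=\lceil2000Lu\rceil$ and $f_2(\mu)=(1-\alpha\mu/M)^M(1-\mu)^M$. For all $y$ we have $\ln|1-y|\le-\operatorname{Re}y+|y|^2/2$, and (2.10) gives $\ln|1-\mu|\le-|\mu|^2/2$. Hence, for every real $\lambda$,

$$\ln|f_2(\mu)|\le-\operatorname{Re}(\alpha\mu)-M|\mu|^2/4. \tag{2.12}$$

In particular, $|f_2(\mu)|\le|\psi_2(\lambda)/\psi_2(z')|$ when $|\mu|\le\frac12$.

*Step 2: making the nearby zeros real.* We use the Hermite–Biehler construction. Let $\psi_1^\#$ be $\psi_1$ with its coefficients conjugated, and put $\varphi=(\gamma\psi_1+\bar\gamma\psi_1^\#)/2$. Choose $|\gamma|=1$ so that the moduli of the two terms add at $z'$. Then $|\varphi|\le|\psi_1|$ on $\mathbb R$, and $|\varphi(z')|\ge|\psi_1(z')|/2$.

If $\psi_1$ is not constant, then $|\psi_1|\ne|\psi_1^\#|$ off the real axis. So in every case the zeros $\theta_1,\dots,\theta_m$ of $\varphi$ are real, and $m\le25u$. By (2.10),

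$$f_1(\mu):=\prod_{l=1}^m\Bigl(1-\frac{\mu}{\mu(\theta_l)}\Bigr)=(1-\mu)^m\,\frac{\varphi(\lambda)}{\varphi(z')}.$$

Let $f=f_1f_2$. We claim that

$$|f(\mu(\lambda_i))|\le e^{-u'/2}\quad\text{for all }i. \tag{2.13}$$

If $|\mu|\le\frac12$, then $|f|\le2|\psi(\lambda_i)/\psi(z')|\le4e^{-u'}$, which suffices. If $|\mu|>\frac12$, each factor of $f_1$ has modulus at most $1+4N^2\le N^3$. Then (2.12) gives $\ln|f|\le75Lu+6u-M/16\le-u$.

*Step 3: thinning the factors.* Call an eigenvalue *exceptional* if its distance from some $\theta_l$ is less than $1/(2N)$. By (2.1), at most $m$ eigenvalues are exceptional. Fix an eigenvalue $\lambda$ that is not, and let $\mu=\mu(\lambda)$.

Every factor of $f$ has the form $1-\omega\mu$ with $|\omega|\le4N^2$, and

$$N^{-4}\le|1-\omega\mu|\le N^4. \tag{2.14}$$

For the lower bound, note that $|1-\mu|=(t-t')/|\lambda-z|\ge N^{-2}/6$, that $|\lambda-\theta_l|/|z'-\theta_l|\ge1/(13N)$, and that $|\alpha/M|\le\frac12$.

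Apart from $\alpha/M$, all the numbers $\omega$ lie on one circle, the image of $\mathbb R\cup\{\infty\}$ under $1/\mu(\cdot)$. List them in cyclic order, with multiplicity, and put the copies of $\alpha/M$ last. This order does not depend on $\lambda$. The distance from a fixed point is monotone on each of at most three arcs of a circle traversed once. By (2.14), the sequence $\log_2|1-\omega\mu|$ therefore has total variation at most $48L$.

Repeat every entry of the list $224L$ times, which leaves the variation unchanged. Cut the new list into consecutive blocks of length $h=\lfloor u'\rfloor$, discarding an incomplete last block. Let $s$ be the product of the first factors of the blocks. Comparing each first factor with the others in its block, and allowing for the discarded factors, we get

$$h\log_2|s(\mu)|\le224L\log_2|f(\mu)|+48Lh+4Lh.$$

By (2.13), $\log_2|f(\mu)|\le-h/2$. Hence $|s(\mu)|\le N^{-60}$. Moreover,

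$$s(0)=1,\qquad \deg s\le\frac{224L(m+2M)}{h}\le c_1L^2\frac{u}{u'}\le b,\qquad \|s\|\le N^{3b}.$$

Since $u<u_{\max}$, we also have $\deg s\le N^2$. Moving $\mu$ by at most $\delta=N^{-9}$ multiplies the modulus of each factor by at most $1+4N^{-3}$. So $|s|\le N^{-59}$ on the disc of radius $\delta$ about $\mu$.

*Step 4: passing to the matrix.* Let $D=\operatorname{diag}(\mu(\lambda_i))$. Let $F_0$ be the matrix $F$ of (2.4) with its exceptional rows and columns set to zero. Then $F-F_0$ has rank at most $2m$. The range of $s(D+F)-s(D+F_0)$ lies in the sum of the spaces $(D+F)^l\operatorname{range}(F-F_0)$ for $0\le l<b$. This difference thus has rank at most $2mb$.

The matrix $s(D+F_0)$ is block diagonal, and its exceptional block has rank at most $m$. Represent the other block by Cauchy's integral over the boundary of the union of the discs from Step 3. This boundary has length at most $2\pi n\delta$. On it the resolvent of the corresponding block of $D+F_0$ has norm at most $2/\delta$, because $\|F_0\|\le\delta/2$. The integral therefore has norm at most $2nN^{-59}$.

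Transforming by $Z$, we find that $s(K)$ is within $2n\sqrt N\,N^{-59}\le\eta$ of a matrix of rank at most $3mb\le r$. □

### 2.4. Choice of the shifts

The potential is not known to the algorithm, but only a few of its values matter, and only to within a factor of two. We can afford to try them all.

Let $\beta=\lceil u_{\max}^{1/d}\rceil$. A *plan* consists of heights $4=t_0>\dots>t_l$, with $l\le d$, and powers of two

$$2u_{\max}\ge v_0\ge\dots\ge v_l\ge1,\qquad v_{j-1}/v_j\le4\beta.$$

There are $L^{O(d)}$ plans. To execute a plan at $\xi$, start from the Neumann series $R_0$. Construct $R_j$ at $\xi+it_j$ from $R_{j-1}$ by the basic step, with

$$b_j=\lceil2c_1L^2v_{j-1}/v_j\rceil,\qquad r_j=75\,b_jv_{j-1}.$$

Abandon the plan if a step is not accepted.

**THEOREM 2.6.** *Executing any plan takes $\Gamma k$ pencil operations, and one use of its $R_j$ or $R_j^*$ takes $\Gamma k/v_j$. If $u$ is a potential and $t$ is a height with $u(\xi+it)\ge4$, then some plan with $t_l=t$ and $v_l\ge u(\xi+it)$ has all its steps accepted.*

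*Proof.* One use of $R_j$ costs at most

$$O(L)\prod_{i\le j}O(b_i)\le L^{O(d)}v_0/v_j\le\Gamma k/v_j.$$

Since $b_j=O(L^2\beta)\le\Gamma$, constructing $R_j$ takes $\Gamma v_{j-1}$ uses of $R_{j-1}$, $C$ and their adjoints. This amounts to $\Gamma k$ pencil operations.

For the last assertion, write $u_j=u(\xi+it_j)$. If $t_j>t$, let $t_{j+1}$ be the largest height in $[t,t_j)$ at which $u\le u_j/\beta$. If there is none, let $t_{j+1}=t$. By (2.9), $u_j/u_{j+1}\le2\beta$.

Every step except possibly the last divides $u$ by at least $\beta$. Since $u_0<\beta^d$ and $u(\xi+it)\ge4$, there are at most $d$ steps. Let $v_j$ be the least power of two with $v_j\ge u_j$. These numbers form a plan, and Theorem 2.5 and Lemma 2.3 apply to each of its steps. □

### 2.5. Forming a section

Suppose that a plan has produced an approximate resolvent $R$ at $\xi+it$, and let $v=v_l$. We try to obtain the eigenpairs near $\xi$ as follows. Imaginary parts are taken entry by entry.

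(a) Put $S=(2t\operatorname{Im}R)^{10L}$ and $W=S\Omega$, where $\Omega$ is a $25v$-sketch. Diagonalize $W^TBW$ and discard the eigenvectors whose eigenvalues are below $N^{-42}$. Scale the others to form $T$, so that $Q=WT$ satisfies $Q^TBQ=I$.

(b) Draw a 1-sketch $G$. Declare *success* if $\|(I-QQ^TB)SG\|_F\le N^{-19}$, and otherwise stop.

(c) Diagonalize $H=Q^TB(C-\xi)^2Q$. Choose $\tau\in(t/2,t)$ so that $\tau^2$ is at distance at least $t^2/(8n)$ from its eigenvalues. This is possible because $H$ has order at most $n$. Let $Q_1$ be $Q$ times the eigenvectors of $H$ with eigenvalues below $\tau^2$.

(d) Diagonalize $Q_1^TAQ_1$ and return the Ritz pairs. In the language of [SaWi82], they form a section of (1.1).

The matrices $W$, $Q$ and $Q_1$ are kept implicitly. They have $O(vL)$ columns. Each column of a small matrix, and each returned vector, costs $O(L)$ uses of $R$ and $R^*$. By Theorem 2.6, the total is $\Gamma k$ pencil operations.

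**LEMMA 2.7.** *If at most $25v$ eigenvalues lie within $3t$ of $\xi$, success is declared. Whenever success is declared, the returned pairs correspond one to one to the eigenpairs with $|\lambda_j-\xi|<\tau$, with errors at most $N^{-9}$.*

*Proof.* Let $\chi(\lambda)=2t^2/((\lambda-\xi)^2+t^2)$. Then $\chi\le2$ everywhere, $\chi\ge1$ within $t$ of $\xi$, and $\chi\le1/5$ beyond $3t$. By (2.3), $\|2t\operatorname{Im}R-\chi(C)\|_B\le2\sqrt N\nu$. Therefore

$$\|S-\chi(C)^{10L}\|_B\le10L\cdot3^{10L}\cdot2\sqrt N\nu\le N^{-32}. \tag{2.15}$$

Let $\Pi=I-QQ^TB$. This is a $B$-orthogonal projector, and $\|\Pi W\|\le N^{-21}$ by (a).

Under the first hypothesis, $S$ is within $N^{-22}$ of a matrix of rank at most $25v$. Theorem 1.2 with $K=I$ gives $\|S-WY\|\le N^{-21}$ with $\|Y\|\le2$. Hence $\|\Pi S\|\le N^{-20}$, and the test is passed by (1.2).

Now suppose only that the test is passed. Then $\|\Pi S\|\le2N^{-19}$. By (2.15), $\|\Pi x_j\|_B\le N^{-18}$ whenever $|\lambda_j-\xi|\le t$. A small rotation therefore gives a $B$-orthonormal $Q'$ whose range contains all these $x_j$, with $\|B^{1/2}(Q-Q')\|\le N^{-17}$.

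Define $H'$ from $Q'$ as in (c). These $x_j$ give eigenvectors of $H'$ with eigenvalues $(\lambda_j-\xi)^2$. All its other eigenvalues exceed $t^2$, since the rest of the range of $Q'$ lies in the span of the remaining eigenvectors of (1.1).

We have $\|H-H'\|\le8N^{-17}$, while the spectrum of $H$ is at distance at least $N^{-5}/8$ from $\tau^2$. By the $\sin\theta$ theorem [DaKa70], the range of $Q_1$ has the same dimension as $\operatorname{span}\{x_j:|\lambda_j-\xi|<\tau\}$ and makes a $B$-angle of at most $N^{-11}$ with it. The Ritz values are then in error by $O(N^{-11})$. Since the gaps are at least $1/N$, the Ritz vectors are in error by $O(N^{-10})$. □

### 2.6. Sweeping the spectrum

The complete algorithm starts at $\xi=\sigma$. It executes every plan and tries to form a section from each plan that is completed. It keeps a success with the largest $t$, outputs those of its pairs whose eigenvalues are new, and moves to $\xi+t/2$. It stops if there is no success, if $\xi$ leaves $[-1,1]$, or after $cL$ moves. A second sweep goes to the left from $\sigma$.

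Repeated eigenvalues are recognized from a stored list, since the errors are far smaller than the gaps. The intervals $(\xi-\tau,\xi+\tau)$ of successive moves overlap, and the first contains $\sigma$. Lemma 2.7 therefore gives part (i) of Theorem 2.2.

For part (ii), take the potential of Lemma 2.4 with $J=\{j_1,\dots,j_2\}$. Let $\xi\in[\lambda_{j_1},\lambda_{j_2}]$, or let $\xi\in[-1,\lambda_{j_2}]$ if $j_1=1$. Let $\Delta$ be the distance from $\xi$ to $\{\lambda_{j_1},\lambda_{j_2}\}$. Let $t$ be the largest height not exceeding $\max(\Delta/3,N^{-2})$, and put $z=\xi+it$.

Then $\Delta\le6t$. By (2.9) and the monotonicity of $u$ in $t$,

$$u(z)\ge e^{-6}\ln N\ge4.$$

We next count the eigenvalues within $3t$ of $\xi$. If $t=N^{-2}$, there is at most one. Otherwise $3t\le\Delta$, so all their indices belong to $J$. Each then has its own zero of $\psi$ within $N^{-2}$, and that zero lies within $5t$ of $z$. In either case the count is at most $25u(z)$.

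By Theorem 2.6 and Lemma 2.7, some plan succeeds at height $t$. The sweep therefore moves by at least $\max(\Delta/12,N^{-2}/2)$. It makes $O(1)$ visits to the set where $\Delta\le N^{-2}$, and $O(1)$ visits to each set where $\Delta$ lies between consecutive powers of two above $N^{-2}$. Hence $O(L)$ moves cover the required interval, and (ii) follows.

There are $L^{O(d)}$ attempts in all, so the sweeps take $\Gamma k$ pencil operations.

## 3. Computational aspects

We first complete the proof of Theorem 2.2 by accounting for rounding, storage and arithmetic. Let $\bar b=O(L^2\beta)$ be the largest degree allowed in a plan.

**Rounding.** We regard each $R_j$ as the exact linear operator defined by (2.6) from the *stored* $\Omega$, $X$ and $q$, with $q(0)=1$ imposed exactly. Identity (2.7) remains true when $P$ is formed from the stored $X$. The next level is analyzed for this operator, and its analysis uses only (2.3). Each sketch is drawn after the matrices to which it is applied have been fixed, so the probability estimates are unchanged.

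Suppose that computed products of $R_j$ and $R_j^*$ with any vector $y$ are in error by at most $\varepsilon_j\|y\|$. For the Neumann series we may take $\varepsilon_0=N^{O(1)}2^{-w}$.

For any plan, an accepted $R_{j-1}$ satisfies $\|R_{j-1}\|\le N^3$, and the corresponding $K$ satisfies $\|K\|\le N$. The exact $X$ and $q$ satisfy

$$\|X\|\le\rho^{-2},\qquad \rho^2\|q\|^2\le\Phi(1)\le n.$$

They are found from positive definite systems with eigenvalues between $\rho^2$ and $N^{O(\bar b)}$. The entries of these systems are computed with error $N^{O(\bar b)}\varepsilon_{j-1}$. Cholesky factorization therefore gives $X$ and $q$ with error $N^{O(\bar b)}\varepsilon_{j-1}$. The matrix (2.7) and the acceptance statistic change by an amount of the same form.

In an evaluation of (2.6) or its adjoint, any local error passes through $O(\bar b)$ factors of norm $N^{O(1)}$ and $O(1)$ factors of norm $N^{O(\bar b)}$. Hence we may take $\varepsilon_j=N^{O(\bar b)}\varepsilon_{j-1}$. All the errors considered so far are thus at most $N^{O(d\bar b)}2^{-w}$.

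In §2.5 all norms, including $\|S\|$ and $\|T\|$, are $N^{O(1)}$. A backward stable symmetric eigensolver gives $Q^TBQ=I$ and the bound on $\|\Pi W\|^2$ up to errors $N^{O(1)}\varepsilon_d$. This holds on whichever side of the threshold in (a) a borderline eigenvalue falls. The gaps used in (c) and (d) are at least $N^{-6}$.

Consequently a word length

$$w=O(d\bar bL)\le\Gamma$$

makes every one of these errors smaller than $N^{-100}$. The acceptance tests and the estimates of §2 all have larger margins than this.

**Storage and arithmetic.** Each of the at most $d$ levels holds $O(\bar b)$ vectors, $O(1)$ sparse sketches and $O(1)$ dense matrices of order at most $\Gamma k$. The same holds for the section. Only the current attempt and the best success so far are kept, together with at most $\Gamma k$ eigenvalues. The total is $\Gamma(n+k^2)$ bits.

Each call of an $R_j$ performs $\Gamma(n+k^2)$ operations of its own, and there are $\Gamma k$ calls at all levels together. The dense factorizations take $\Gamma k^3$ operations. This completes the proof of Theorem 2.2. □

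**Solving with $B$.** The solves with $B$ raise the same question as the outer iteration, and the same construction answers it. In the next theorem $\Gamma$ is formed with $\ell$ in place of $k$.

**THEOREM 3.1.** *Let $A$ be symmetric, possibly indefinite, with $\|A\|\le1$. Suppose that its eigenvalues and the number 0 are pairwise at least $1/N$ apart. Let $\ell\le n$ be given, and suppose that some polynomial $\pi$ of degree at most $\ell$ has $\pi(0)=1$ and $|\pi|\le1/2$ at the eigenvalues. After a preparation that takes $\Gamma\ell$ products with $A$ and succeeds with probability at least $1-N^{-2}$, any system $Ay=f$ can be solved to relative residual $2^{-h}$, $h\ge1$. Each solution uses $\Gamma\ell h$ products, words of $\Gamma+O(h)$ bits, and $\Gamma h(n+\ell^2)$ bits of storage.*

*Proof.* Take $B=I$. As in Lemma 2.4, we may assume that $\pi$ has real zeros. Define $\psi$ by $|\psi|^2=1+(e^4\pi^6)^2$ on $\mathbb R$. The argument of that lemma, with 0 as an additional interpolation point, shows that $u=\ln|\psi|$ is a potential with $u(iN^{-2})\ge4$.

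By Theorem 2.6, trying all plans gives an approximate resolvent $R$ at $iN^{-2}$, each use of which costs $\Gamma\ell$ products. Since $\|R\|\le2N$,

$$\|I-A\operatorname{Re}R\|\le\nu+N^{-2}\|R\|\le3/N.$$

With the stated word length, each step of iterative refinement at least halves the residual until the tolerance is reached. □

Such a $\pi$ exists whenever $\ell$ exact conjugate gradient or minimal residual steps reach a residual of $1/(2N)$ from a unit right-hand side whose eigencomponents all have modulus at least $1/N$.

Suppose that the eigenvalues of $B$ are at least $1/N$ apart, and that $B$ has such a polynomial of degree $\ell$. Apply Theorem 3.1 to $B/N$, with $N^2$ in place of $N$ and $h=O(w)$. Theorem 2.2 is then realized with $\Gamma k$ products with $A$, $\Gamma k\ell$ products with $B$, and $\Gamma(n+k^2+\ell^2)$ bits. Here $\Gamma$ is formed with $k+\ell$. Neither matrix is factored.

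**Multiple eigenvalues.** The separation in (2.1) can be exchanged for a small backward error.

**COROLLARY 3.2.** *Let $\|A\|\le1/2$ and $I\preceq B\preceq NI$, with no assumption on the gaps. Suppose that the $p$ smallest eigenvalues of $(A+D,B)$ are $k$-resolved for every diagonal $D$ with $\|D\|\le1/N$ that makes all eigenvalues simple. Then, with probability at least $1-1/N$, the $p$ smallest eigenpairs of one such pencil are computed with the accuracy and within the bounds of Theorem 2.2.*

*Proof.* Draw the entries of $D$ independently and uniformly from $[-1/N,1/N]$. Minami's estimate [Mina96], [CoGK09] states that, for any fixed symmetric $H$, the probability that $H+D$ has two eigenvalues in a given interval of length $h$ is $O((nNh)^2)$.

Let $h=2N^{-8}$. If two eigenvalues of the pencil are within $h$ of each other, both are within $2h$ of some multiple $\xi$ of $h$ in $[-1,1]$. By Ostrowski's theorem [Ostr59], congruence by $B^{1/2}$ multiplies each ordered eigenvalue by a factor in $[1,N]$. So $A+D-\xi B$ has two eigenvalues in $[-2Nh,2Nh]$. Summing over $\xi$ bounds the probability of this event by $O(N^6h)=O(N^{-2})$.

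Rounding $D$ toward zero to $O(L)$ bits moves the eigenvalues by at most $h/4$. Theorem 2.2 now applies with $N^8$ in place of $N$. □

The number $k$ in this corollary belongs to the perturbed pencils. When the original pencil has eigenvalues of high multiplicity, it may exceed the exact Lanczos count for that pencil.

## 4. Comparison with other methods

Let $N$ be polynomial in $n$, and disregard factors $n^{o(1)}$. Full reorthogonalization for $k$ steps takes $k$ pencil operations, $nk$ bits and $nk^2$ further operations. Under (2.1), Theorem 2.2 takes $k$ pencil operations, $n+k^2$ bits and $nk+k^3$ further operations. Both storage and further work fall by a factor of about $\min(k,n/k)$. For $k\le\sqrt n$ the storage is essentially that of a single vector.

The Lanczos method without reorthogonalization has comparable storage, but its guarantees come from polynomials that are small on intervals. The lower bound of [MuMS18] for such polynomials does not apply to (2.6). Our polynomials may be large at the exceptional eigenvalues, and the random projection removes the effect. Part (i) of Theorem 2.2 also disposes, with high probability, of the classification problem discussed in [SaWi82], that of deciding when the $p$ smallest eigenvalues have been found.

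The result has limitations. The constants are large, and we report no numerical experiments. The word length is subpolynomial but not logarithmic, and the solves with $B$ are needed to that precision. One run finds one group of consecutive eigenpairs; it does not reproduce the Lanczos tridiagonal matrix. We have not determined whether $\Gamma$ can be reduced to a fixed power of $\log N$, or whether the term $k^2$ in the storage is necessary.

## References

[Amse26] N. Amsel et al., *Linear systems and eigenvalue problems: Open questions from a Simons workshop*, arXiv:2602.05394, 2026.

[CaKS26] A. A. Casulli, D. Kressner and N. Shao, *Lanczos with compression for symmetric eigenvalue problems*, arXiv:2602.20948, 2026.

[CoGK09] J.-M. Combes, F. Germinet and A. Klein, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys., 135 (2009), pp. 201–216.

[Cohe16] M. B. Cohen, *Nearly tight oblivious subspace embeddings by trace inequalities*, Proc. SODA, 2016, pp. 278–287.

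[DaKa70] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[DeSi25] M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, arXiv:2507.11724, 2025.

[Gree89] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Lin. Alg. Appl., 113 (1989), pp. 7–63.

[HaMT11] N. Halko, P. G. Martinsson and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[Keln22] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, Proc. COLT, 2022; arXiv:2111.03137.

[LNPY26] Y. P. Liu, H.-A. Nguyen, R. Peng and J. Yang, *Faster solvers for sparse systems with large spectral outliers*, manuscript, 2026, as described in [Amse26].

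[Mina96] N. Minami, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996), pp. 709–725.

[MuMS18] C. Musco, C. Musco and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, Proc. SODA, 2018; arXiv:1708.07788.

[Ostr59] A. M. Ostrowski, *A quantitative formulation of Sylvester's law of inertia*, Proc. Nat. Acad. Sci., 45 (1959), pp. 740–744.

[Paig80] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Lin. Alg. Appl., 34 (1980), pp. 235–258.

[PaSc79] B. N. Parlett and D. S. Scott, *The Lanczos algorithm with selective orthogonalization*, Math. Comp., 33 (1979), pp. 217–238.

[PeVe21] R. Peng and S. Vempala, *Solving sparse linear systems faster than matrix multiplication*, Proc. SODA, 2021.

[Poli09] E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B, 79 (2009), 115112.

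[SaTo97] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[SaWi82] A. H. Sameh and J. A. Wisniewski, *A trace minimization algorithm for the generalized eigenvalue problem*, SIAM J. Numer. Anal., 19 (1982), pp. 1243–1259.

[Sore92] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[WaZu94] L.-W. Wang and A. Zunger, *Solving Schrödinger's equation around a desired energy: Application to silicon quantum dots*, J. Chem. Phys., 100 (1994), pp. 2394–2397.
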